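# Under Which Loss Should We Transfer Everything? A Causal Minimax Characterization of the Exponential Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A common defense against dataset shift is to remove the mutable causal mechanisms with the *do*-operator and predict from those that remain. Liu et al. (2023) showed that, under squared loss, using all of the remaining information is optimal under a graphical condition and can be suboptimal without it. We ask whether the loss is responsible: *for which losses is the whole stable set always the right one to transfer?* We first show that under the exponential loss of AdaBoost, and its weighted and multiclass forms, the whole stable set is minimax optimal on **every** DAG and among **all** predictors. We then prove a converse for finitely many labels, assuming neither smoothness nor strict properness. On any DAG that violates the graphical condition, the only nonnegative proper losses with this property are exponential losses applied to disjoint blocks of labels. For every other loss, a proper subset beats the whole stable set in some model with four variables. Four is the smallest such number, because the three-variable counterexample of Liu et al. disappears under log loss.

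## 1. Introduction

A model deployed in a new population meets data whose generating process has partly changed. Causal models locate the change in a few *mutable* mechanisms, and ask for a predictor with small risk however those mechanisms are replaced.

For example, consider predicting a disease $Y$ from the result $C$ of an examination. The choice of examination $X_M$ depends on the patient's condition, and this dependence differs between hospitals. The behavior of each examination is the same everywhere. This gives the *triangle* $Y\to X_M\to C\leftarrow Y$. The natural forecast, $P(Y\mid c,do(x_M))$, reads the result correctly and draws no conclusion from the choice of examination.

Subbaswamy et al. (2019) introduced such interventional predictors, one for each subset of the stable set $S$. Liu et al. (2023) gave a graphical condition under which $S$ itself is the best subset. On the triangle, they showed that $S$ can lose even to the empty set, and they developed a search over subsets for this situation. Their analysis varies the graph and keeps the squared loss fixed. This leaves a complementary question: *is there a loss under which no graphical condition and no search are needed?*

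We show that there is essentially one family of such losses. The difficulty in the triangle is that an environment can assign to each label the examination that is worst for that label. Under an exponential loss, all labels agree on which examination is worst, so observing the label does not help the environment. This remains true on every DAG. Conversely, agreement between labels forces a system of differential equations on the Bayes risk, which we solve.

**Contributions.**

1. We prove that exponential losses make the whole stable set minimax among all predictors on every DAG. The result extends to continuous variables and to DAGs that vary across environments.
2. We determine all pairs of a DAG and a nonnegative proper loss on finitely many labels for which this minimax property holds.
3. We show that the weaker requirement of being the best *subset* on every DAG singles out the same losses. We also characterize the losses that admit a subset counterexample on the triangle.

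## 2. Related work

**Minimax optimality of stable predictors.** Rojas-Carulla et al. (2018), Subbaswamy et al. (2019) and Liu et al. (2023) gave sufficient conditions for optimality under squared loss. The closest recent work is Kühne et al. (2026). For losses that are strictly consistent for the mean, they give conditions under which the stable blanket of Pfister et al. (2021) is optimal among all predictors, with examples showing that the conditions cannot in general be dropped. The graphical "if" part of our Thm. 4.5 is a version of these results, and we do not claim it as new. **In contrast**, Thm. 4.2 places no condition on the graph, and our converse classifies the losses.

**Robust Bayes decisions.** We prove optimality by finding a harder environment in which the predictor is Bayes. This is the classical saddle-point method (Grünwald & Dawid, 2004), used causally through the confounding-removing interventions of Christiansen et al. (2022). Van Ommen et al. (2016) study a related game in which an adversary sees the outcome and chooses a message, and they characterize the optimal update for a given loss. We fix the update and characterize the losses for which it is optimal. The log-loss case of Thm. 5.3 rests on the familiar fact that updating improves the expected log score conditionally on the true state (see Francetich & Kreps, 2014).

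**Exponential losses.** The losses themselves are known. The binary one underlies AdaBoost, and Friedman et al. (2000) observed that its population minimizer balances the weights of the two classes. Zhu et al. (2009) introduced the multiclass form. The weighted form is the Cobb–Douglas loss discussed by Williamson & Cranko (2023). To our knowledge, they have not been characterized by robustness to mechanism shifts.

## 3. Preliminary

Let $G$ be a DAG over a target $Y$ and covariates $\mathbf X=(X_1,\dots,X_d)$. The covariates are divided into a stable set $S$ and a mutable set $M$, and this division is part of $G$. Except in Prop. 4.4, all state spaces are finite and $Y\in[k]=\{1,\dots,k\}$ for a fixed $k\ge2$.

A *model* on $G$ specifies the state spaces of the covariates and the causal factors of $Y$ and $\mathbf X_S$. We work at the population level with a known model. As in Thm. 4.1 of Liu et al. (2023), faithfulness is not assumed.

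**Assumption 3.1** (Arbitrary shifts on $M$). An environment $e$ is any choice of the factors $P^e(x_i\mid pa(x_i))$, $i\in M$. Thus $P^e(y,x)=Q(y,x)K_e(y,x)$, where
$$Q(y,x):=P(y\mid pa(y))\prod_{i\in S}P(x_i\mid pa(x_i)),\qquad K_e(y,x):=\prod_{i\in M}P^e(x_i\mid pa(x_i)).$$

**Assumption 3.2** (Overlap). For each $x$, the vector $Q(\cdot,x)$ is zero or strictly positive.

Values $x$ with $Q(\cdot,x)=0$ occur in no environment, and we omit them from all sums. A *forecast* is a vector $q\in(0,\infty)^k$, which stands for the distribution obtained by normalizing it.

**Assumption 3.3** (Proper loss). The loss $\ell=(\ell_1,\dots,\ell_k):(0,\infty)^k\to[0,\infty)^k$ satisfies $\ell(tq)=\ell(q)$ for $t>0$, and $\langle q,\ell(q)\rangle\le\langle q,\ell(r)\rangle$ for all forecasts $q,r$.

Any nonnegative decision loss that has Bayes actions gives such an $\ell$, by taking a Bayes action for the forecast. This covers the squared loss on $k$ real values and the 0–1, hinge, Brier and log losses.

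**Predictors and risks.** A predictor $f$ maps each $x$ to a forecast. Its risk and worst-case risk are
$$R_e(f):=\mathbb E_{P^e}[\ell_Y(f(\mathbf X))],\qquad \mathcal R(f):=\sup_eR_e(f).$$
The stable predictor of a subset $A\subseteq S$ is
$$f_A(x):=\sum_{x_{S\setminus A}}Q(\cdot,x)\ \propto\ P(\cdot\mid x_A,do(x_M)).$$
Under squared loss, its action is $\mathbb E[Y\mid x_A,do(x_M)]$, the predictor studied by Liu et al.

For a given loss, we say that $S$ is **minimax on $G$** if $\mathcal R(f_S)\le\mathcal R(f)$ for every model on $G$ and every predictor $f$. We say that $S$ is **the best subset on $G$** if this holds for every model and every $f=f_A$ with $A\subseteq S$.

**The graphical condition.** Let $\mathbf X_M^0$ be the mutable children of $Y$, and let $\mathbf W:=\mathbf{De}(\mathbf X_M^0)\setminus\mathbf X_M^0$. The condition of Liu et al., written $Y\not\to\mathbf W$, says that no stable child of $Y$ descends from a mutable child of $Y$.

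## 4. Minimax analysis for the whole stable set

We first introduce a family of losses under which $S$ is always minimax. We then show that there are no others.

**Definition 4.1** (Block-exponential loss). Partition $[k]$ into blocks. Choose weights $a_y>0$ that sum to one on each block, and constants $b_y\ge0$ and $\lambda_B\ge0$. The resulting *block-exponential* loss is
$$\ell_y(q)=b_y+\lambda_B\,a_y\,\frac{\Gamma_B(q)}{q_y}\quad(y\in B),\qquad \Gamma_B(q):=\prod_{j\in B}q_j^{a_j}.\tag{1}$$
With a single block, we call it *exponential*.

These losses are proper by the weighted AM–GM inequality. For labels $\pm1$ and equal weights, the exponential loss is, up to constants, $e^{-ys}$ with $s=\frac12\log(q_+/q_-)$. With several blocks, the loss ignores their relative masses. Hence every strictly proper loss of the form (1) has a single block.

For a map $\tau:[k]\to[k]$, let $e^\tau$ be the environment in which the mutable children of $Y$ use their factors from $e$ but read $\tau(Y)$ in place of $Y$. That is, $K_{e^\tau}(y,x)=K_e(\tau(y),x)$. For constant $\tau$, this is an edge intervention in the sense of Shpitser & Tchetgen Tchetgen (2016).

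**Theorem 4.2** (Optimality on every DAG). *Let $\ell$ be block-exponential. For every DAG, model and environment $e$, there is a map $\tau$, constant on each block, such that*
$$R_e(f_S)\le R_{e^\tau}(f_S)=\min_fR_{e^\tau}(f).$$
*Consequently, $S$ is minimax on every DAG.*

To see why, take the binary loss $e^{-ys}$. The score $s(x)$ of $f_S$ satisfies
$$Q(+,x)e^{-s(x)}=Q(-,x)e^{s(x)}=\sqrt{Q(+,x)Q(-,x)}.$$
The risk of $f_S$ in $e$ is therefore the average of its risks in two environments, one that treats every individual as positive and one that treats every individual as negative. In both, $f_S$ is the true posterior.

**Remark 4.3** (Varying DAGs). The proof handles one environment at a time, so it applies to any family of environments closed under $e\mapsto e^\tau$. In particular, each environment may choose new parents for the mutable variables, provided its graph is acyclic.

The result also holds for regression, with density forecasts. Let the variables take values in measurable spaces, and let the mutable factors be arbitrary Markov kernels. Fix a probability measure $a$ on the space of $Y$. A forecast is now a positive function $p$ with $\log p\in L^1(a)$, and its loss is
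$$\ell_y(p):=\frac{\exp\int\log p\,da}{p(y)}.$$

**Proposition 4.4** (Continuous variables). *Suppose the factors of $Y$ and of $X_i$, $i\in S$, have positive, jointly measurable densities with respect to $a$ and to $\sigma$-finite measures $\mu_i$. Let $Q$ be their product, and suppose $\log Q(\cdot,x)\in L^1(a)$ for all $x$. Then $f_S(x)=Q(\cdot,x)$ minimizes the worst-case risk over all jointly measurable predictors.*

We return to finitely many labels for the main result.

**Theorem 4.5** (Complete characterization). *For every DAG $G$ and every loss $\ell$ satisfying Asm. 3.3, $S$ is minimax on $G$ if and only if $Y\not\to\mathbf W$ or $\ell$ is block-exponential.*

Thus either the graph guarantees optimality for all losses, or the loss guarantees it for all graphs. No other combination of a graph and a loss suffices.

## 5. Comparing $S$ with its subsets

Being the best subset is a weaker requirement than being minimax. Over all DAGs, however, it selects the same losses. Let $G_4$ be the triangle with one extra stable root $Z$ and edges $Z\to X_M$ and $Z\to C$.

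**Theorem 5.1** (When subset search is unnecessary). *The following are equivalent:*

1. *$\ell$ is block-exponential;*
2. *$S$ is the best subset on every DAG;*
3. *$S$ is the best subset on $G_4$.*

The proof shows that dropping the single variable $Z$ can imitate an arbitrary predictor on the triangle.

On the triangle itself, more losses are safe. To describe them, let $g_y(q):=q_y\ell_y(q)$ be the share of the Bayes risk carried by label $y$.

**Definition 5.2.** A loss is *labelwise concave* if every $g_y$ is concave.

Properness only guarantees that the sum $\sum_yg_y$ is concave.

**Theorem 5.3** (Labelwise concavity).

1. *If $\ell$ is labelwise concave and $A\subseteq S$ contains every stable covariate that is a parent of a mutable variable, then $R_e(f_S)\le R_e(f_A)$ in every environment.*
2. *If $\ell$ is not labelwise concave, then $S$ is the best subset on $G$ if and only if $Y\not\to\mathbf W$.*
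3. *The log loss and all block-exponential losses are labelwise concave. No bounded nonconstant loss is.*

In particular, $S$ is the best subset on the triangle exactly when the loss is labelwise concave. The counterexample of Liu et al. therefore has an analogue for every bounded nonconstant loss, and none for log loss.

The log loss is not block-exponential, because it grows only logarithmically as $q_y\to0$. It therefore fails on $G_4$. The triangle is the only DAG on at most three vertices that violates the graphical condition, so no smaller graph can replace $G_4$ in Thm. 5.1.

## 6. Numerical example

We illustrate the three kinds of loss on the triangle with binary $Y$. The values below are population risks, evaluated from Eq. (3) in Appx. B.

**Setting-1.** The prevalence is $0.2$. One examination has sensitivity and specificity $0.8$, and the other is uninformative. We compare $f_S$ with $f_\emptyset$.

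**Setting-2.** The prevalence is $0.5$. The first examination has sensitivity $0.5$ and specificity $0.98$, and the second has these values exchanged. We compare $f_S$ with the predictor $\tilde f$ that multiplies the disease odds of $f_S$ by $1.1$ after the first examination and divides them by $1.1$ after the second.

| Loss | Setting-1: $\mathcal R(f_S)$ | Setting-1: $\mathcal R(f_\emptyset)$ | Setting-2: $\mathcal R(f_S)$ | Setting-2: $\mathcal R(\tilde f)$ |
|---|---|---|---|---|
| Squared, $Y\in\{0,1\}$ | 0.170 | **0.160** | 0.220 | **0.206** |
| Log | 0.500 | 0.500 | 0.562 | **0.529** |
| Exponential, $e^{-ys}$ | 0.800 | 0.800 | **0.800** | 0.839 |

**Results.** Under squared loss, $f_S$ loses to a subset. Under log loss, no subset beats it, but $\tilde f$ does. Under exponential loss, neither competitor beats it, as Thm. 4.2 requires.

## 7. Conclusion

Whether all stable information should be transferred depends on the loss as well as the graph. Block-exponential losses make the whole stable set minimax on every DAG, and no other nonnegative proper loss even makes it the best subset on every DAG.

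One case of the subset question remains open. For a labelwise concave loss that is not block-exponential, such as the log loss, we have given graphs on which $S$ is the best subset and a graph on which it is not. We have not classified all graphs for these losses.

# Appendix

## A. Optimality under exponential losses

### A.1. Proof of Thm. 4.2: Optimality on every DAG

Fix $e$. No ancestor of $Y$ has $Y$ as a parent, so $Y$ has the same law in $e$ and in every $e^\tau$. Let $\bar b$ be the common mean of $b_Y$. For a block $B$ and a label $t$, put
$$\Phi_B(t):=\lambda_B\sum_xK_e(t,x)\,\Gamma_B(Q(\cdot,x)).$$
When we substitute $f_S(x)=Q(\cdot,x)$ into (1), the denominator $Q(y,x)$ cancels against the same factor of $P^e(y,x)$. Hence
$$R_e(f_S)=\bar b+\sum_B\sum_{y\in B}a_y\Phi_B(y).\tag{2}$$

Choose $t_B\in B$ maximizing $\Phi_B$ over $B$, and let $\tau\equiv t_B$ on $B$. For any forecasts $q$ and $r$, the weighted AM–GM inequality gives
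$$\Gamma_B(r)\sum_{y\in B}a_y\frac{q_y}{r_y}\ge\Gamma_B(q),$$
with equality at $r=q$. So every predictor $f$ satisfies
$$R_{e^\tau}(f)=\bar b+\sum_B\lambda_B\sum_xK_e(t_B,x)\,\Gamma_B(f(x))\sum_{y\in B}a_y\frac{Q(y,x)}{f(x)_y}\ \ge\ \bar b+\sum_B\Phi_B(t_B),$$
with equality for $f=f_S$. By (2), the right side is at least $R_e(f_S)$. Therefore $R_e(f_S)\le\mathcal R(f)$ for all $e$ and $f$. ∎

### A.2. Proof of Prop. 4.4: Continuous variables

Replace each $\mu_i$ by an equivalent probability measure. This multiplies $Q$ by a positive function of $x$ and changes no loss.

Fix $e$ and a label $t$. Generate $\mathbf X$ in topological order, drawing each stable $X_i$ from $\mu_i$ and each mutable variable from its kernel in $e$, with $t$ in place of $Y$. Call the resulting law $\nu^t$. If $e^t$ denotes $e^\tau$ for $\tau\equiv t$, then
$$P^e(dy,dx)=Q(y,x)\,a(dy)\,\nu^y(dx),\qquad P^{e^t}(dy,dx)=Q(y,x)\,a(dy)\,\nu^t(dx).$$

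Let $\Gamma(x):=\exp\int\log Q(y,x)\,a(dy)$. Since $Q(y,x)\ell_y(f_S(x))=\Gamma(x)$,
$$R_e(f_S)=\int a(dt)\int\Gamma\,d\nu^t.$$
For any forecast $p$, Jensen's inequality gives $\int Q(y,x)\ell_y(p)\,a(dy)\ge\Gamma(x)$. By Tonelli's theorem, $\int\Gamma\,d\nu^t\le R_{e^t}(f)\le\mathcal R(f)$ for every $t$ and $f$. Integrating over $t$ gives $R_e(f_S)\le\mathcal R(f)$. ∎

## B. Triangle models

Write $g:=(g_1,\dots,g_k)$ and
$$H(q):=\sum_yg_y(q)=\min_r\langle q,\ell(r)\rangle.$$
These functions are homogeneous of degree one, so for them concavity is equivalent to superadditivity.

A *list* $L$ is a finite sequence of strictly positive vectors in $\mathbb R^k$. Its *total* is their sum, and we put $g(L):=\sum_{q\in L}g(q)$.

Finitely many lists $L_m=(q^{m,c})_c$ with a common total $\pi$ define a model on the triangle. Rescale all vectors by one constant so that $\sum_y\pi_y=1$, and set
$$P(Y=y)=\pi_y,\qquad P(C=c\mid Y=y,X_M=m)=q^{m,c}_y/\pi_y.$$
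Outcomes beyond the end of $L_m$ have probability zero. Every triangle model has this form. The rescaling multiplies all the expressions below by one constant, so we ignore it when comparing risks.

In this model, $f_S(m,c)=q^{m,c}$ and $f_\emptyset=\pi$. An environment chooses the law of $X_M$ separately for each label. Hence
$$\mathcal R(f)=\sum_y\max_m\sum_cq^{m,c}_y\,\ell_y(f(m,c)),\qquad \mathcal R(f_S)=\sum_y\max_mg_y(L_m).\tag{3}$$

**Lemma B.1.** *If $\ell$ is not labelwise concave, some triangle model has $\mathcal R(f_S)>\mathcal R(f_\emptyset)$.*

*Proof.* Choose $y,q,r$ with $g_y(q)+g_y(r)>g_y(q+r)$. Take $L_1=(q,r)$ and the one-entry list $L_2=(q+r)$. By (3),
$$\mathcal R(f_S)=\sum_j\max\{g_j(q)+g_j(r),\,g_j(q+r)\}>\sum_jg_j(q+r)=\mathcal R(f_\emptyset).\qquad∎$$

**Lemma B.2.** *If $\ell$ is labelwise concave, then $\ell$ is locally Lipschitz, $H$ is $C^1$, and $\nabla H=\ell$.*

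*Proof.* A finite concave function on an open convex set is locally Lipschitz, so $\ell_y=g_y/q_y$ is too. Properness gives
$$\langle r-q,\ell(r)\rangle\le H(r)-H(q)\le\langle r-q,\ell(q)\rangle.$$
The remaining claims follow from the continuity of $\ell$. ∎

**Lemma B.3** (Embedding). *Suppose $G$ violates $Y\not\to\mathbf W$. For any triangle model and predictor $f$, there are a model and a predictor on $G$ with the same values of $\mathcal R(f_S)$, $\mathcal R(f_\emptyset)$ and $\mathcal R(f)$.*

*Proof.* Take a shortest directed path among those from a mutable child of $Y$ to a stable child of $Y$. Call its last vertex $C$ and the preceding vertex $V$. By minimality, no interior vertex is a child of $Y$.

Give every path vertex other than $C$ the state space of $X_M$, and give every covariate off the path a single state. Let $Y\sim\pi$. Each stable interior vertex copies its predecessor. The vertex $C$ uses its triangle factor, with $V$ in place of $X_M$.

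Then $Q(\cdot,x)$ is either zero or $q^{m,c}$, where $m$ and $c$ are the values of $V$ and $C$. So Asm. 3.2 holds, $f_S(x)=q^{m,c}$ and $f_\emptyset=\pi$. We regard $f$ as a function of $(V,C)$.

In every environment on $G$, the law of $(Y,V,C)$ is the law of some triangle environment. Conversely, every triangle environment arises in this way: use its factor at the first path vertex, and let the other mutable path vertices copy their predecessors. The three worst-case risks are therefore unchanged. ∎

## C. Characterization of the losses

### C.1. The triangle determines the loss

**Proposition C.1.** *If $S$ is minimax on the triangle, then $\ell$ is block-exponential.*

*Proof.* By Lemmas B.1 and B.2, $H$ is $C^1$ and $\nabla H=\ell$.

**Step 1: the blocks.** Join distinct labels $y$ and $j$ if $\ell_y$ depends on $q_j$ or $\ell_j$ depends on $q_y$. The *blocks* are the connected components of this graph. For $y$ in a block $B$, $\ell_y$ is a function of $q_B$ alone. If $B=\{y\}$, then $\ell_y$ is constant by scale invariance.

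Call $y$ *active* if its block has at least two elements. If no label is active, then $\ell$ is constant and we are done.

Say that $I\subseteq[k]$ *splits* if $H$ is the sum of a function of $q_I$ and a function of $q_{[k]\setminus I}$. Since $\ell=\nabla H$, a set that splits is a union of blocks.

We claim that $g_y$ is not additive when $y$ is active. An additive homogeneous function on $(0,\infty)^k$ is linear, so otherwise $g_y(q)=\alpha q_y+\varphi(q_{-y})$ for a constant $\alpha$ and a linear function $\varphi$. Integrating $\partial_yH=g_y/q_y$ gives
$$H(q)=\alpha q_y+\varphi(q_{-y})\log q_y+h(q_{-y})$$
for some function $h$. We have $0\le H(q)\le\langle q,\ell(\mathbf 1)\rangle$, so $H$ stays bounded as $q_y\to0$. Hence $\varphi=0$. Then $\{y\}$ splits, which is impossible for an active label.

**Step 2: labels in a block agree.** Let $\mathcal D\subseteq\mathbb R^k$ be the linear span of all vectors $g(q)+g(r)-g(q+r)$.

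Every nonzero $\delta\in\mathcal D$ equals $g(L_1)-g(L_2)$ for two lists with the same total. Indeed, write $\delta$ as a combination of generators, and use homogeneity to make every coefficient $\pm1$. For a coefficient $+1$, put $q,r$ in $L_1$ and $q+r$ in $L_2$. For a coefficient $-1$, do the reverse.

Every $\delta\in\mathcal D$ vanishes at the inactive labels. Call $\delta$ *generic* if it vanishes at no active label. By Step 1, the nongeneric vectors form a finite union of proper subspaces of $\mathcal D$. So the generic vectors are dense in $\mathcal D$.

Fix a generic $\delta=g(L_1)-g(L_2)$, and put $I:=\{y:\delta_y>0\}$ and $J:=\{y:\delta_y<0\}$. Given forecasts $q$ and $r$, append $\varepsilon q$ to both lists. In the resulting triangle model, let $f$ agree with $f_S$ except at the new entry of $L_1$, where it forecasts $r$.

For small $\varepsilon>0$, and for both predictors, the maximum in (3) is attained at $m=1$ when $y\in I$ and at $m=2$ when $y\in J$. The remaining labels have constant loss. Since $f_S$ is minimax,
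$$0\le\mathcal R(f)-\mathcal R(f_S)=\varepsilon\sum_{y\in I}q_y\big(\ell_y(r)-\ell_y(q)\big).$$
As $r$ is arbitrary,
$$\sum_{y\in I}g_y(q)=\min_r\sum_{y\in I}q_y\ell_y(r),$$
which is a function of $q_I$ alone. Applying the same argument to $-\delta$ shows that $\sum_{y\in J}g_y$ is a function of $q_J$ alone. Each remaining $g_y$ is a multiple of $q_y$. Thus $I$ splits, and so it is a union of blocks.

It follows that a generic $\delta$ has constant sign on each block. By density, no $\delta\in\mathcal D$ has both a positive and a negative coordinate in the same block.

**Step 3: proportional shares.** Fix a block $B$ with $|B|\ge2$. Scale a generic vector $\delta^0$ so that its coordinates on $B$ sum to one, and put $a_y:=\delta^0_y\in(0,1)$ for $y\in B$.

For any $\delta\in\mathcal D$, the vector $\delta-(\sum_{j\in B}\delta_j)\,\delta^0$ lies in $\mathcal D$ and sums to zero on $B$. By Step 2, it vanishes on $B$. Let $H_B:=\sum_{j\in B}g_j$. Taking $\delta$ to be a generator of $\mathcal D$, we find that $g_y-a_yH_B$ is additive, and hence linear. So there is a matrix $\beta\in\mathbb R^{B\times B}$ with
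$$g_y=a_yH_B+(\beta q_B)_y\qquad(y\in B).\tag{4}$$

**Step 4: solving the equations.** Let $\theta_y:=q_y\partial_y$. The function $H$ is a sum over blocks of functions of disjoint variables, so $H_B$ is $C^1$ and $\theta_yH_B=g_y$. By (4), each $g_y$ is $C^1$. Hence $H_B$ is $C^2$, and $\theta_ig_y=\theta_yg_i$.

For distinct $i,y\in B$, substituting (4) into this identity and cancelling $a_ia_yH_B$ gives
$$a_y(\beta q_B)_i+\beta_{yi}q_i=a_i(\beta q_B)_y+\beta_{iy}q_y.$$
Comparing the coefficients of $q_i$ gives $a_y\beta_{ii}+\beta_{yi}=a_i\beta_{yi}$. Put $b_i:=\beta_{ii}/(1-a_i)$. Then $\beta_{yi}=-a_yb_i$ for $y\ne i$, and $\beta_{ii}=b_i-a_ib_i$. Therefore
$$(\beta q_B)_y=b_yq_y-a_y\sum_{j\in B}b_jq_j.$$

By (4), the function $\tilde H:=H_B-\sum_{j\in B}b_jq_j$ satisfies $\theta_y\tilde H=a_y\tilde H$ for every $y\in B$. So $\tilde H/\Gamma_B$ has zero gradient, and $\tilde H=\lambda_B\Gamma_B$ for a constant $\lambda_B$. Differentiating $H_B$ gives (1).

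Finally, $\ell_y\ge0$. Letting $q_y\to0$ gives $\lambda_B\ge0$, and letting $q_y\to\infty$ gives $b_y\ge0$. Singleton blocks satisfy (1) with $\lambda_B=0$. ∎

### C.2. Proof of Thm. 4.5: Complete characterization

Suppose $S$ is minimax on $G$ and the graphical condition fails. By Lemma B.3, $S$ is minimax on the triangle. By Prop. C.1, $\ell$ is block-exponential.

Conversely, block-exponential losses are covered by Thm. 4.2. It remains to treat an arbitrary $\ell$ when $Y\not\to\mathbf W$.

Let $\mathbf U$ be the set of vertices outside $\mathbf X_M^0\cup\mathbf W$. This set is closed under taking parents, and it contains $Y$ and all stable children of $Y$. Whenever $Q(\cdot,x)\ne0$, this vector is proportional to the product of the factors of $Y$ and of its stable children. So $\ell_Y(f_S(\mathbf X))$ is almost surely a fixed function of $\mathbf U$. The law of $\mathbf U$ does not involve the factors of $\mathbf X_M^0$, and therefore $R_e(f_S)=R_{e^\tau}(f_S)$ for every $\tau$.

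Take $\tau$ constant. Then $P^{e^\tau}(\cdot,x)$ is a multiple of $Q(\cdot,x)$. By properness, $R_{e^\tau}(f_S)\le R_{e^\tau}(f)\le\mathcal R(f)$ for every $f$. ∎

## D. Comparison with subsets

### D.1. Proof of Thm. 5.1: When subset search is unnecessary

Thm. 4.2 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. For 3 ⇒ 1, we need lists that are easy for all labels at once. Let $\underline\ell_y:=\inf_r\ell_y(r)\ge0$.

**Lemma D.1.** *For every strictly positive vector $\rho$ and every $\gamma>0$, there is a list $F$ with total $\rho$ such that $g_y(F)\le\rho_y\underline\ell_y+\gamma$ for all $y$.*

*Proof.* For $t\in(0,1)$, let $F$ consist of the vectors $u^j:=(1-t)\rho_j\mathbf e_j+t\rho/k$, $j\in[k]$, where $\mathbf e_j$ is the $j$th unit vector. For any forecasts $r^1,\dots,r^k$,
$$\sum_yg_y(F)=\sum_jH(u^j)\le\sum_j\langle u^j,\ell(r^j)\rangle\ \longrightarrow\ \sum_j\rho_j\ell_j(r^j)\qquad(t\to0).$$
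Choose each $r^j$ with $\ell_j(r^j)$ close to $\underline\ell_j$, and then choose $t$ small. This gives $\sum_y(g_y(F)-\rho_y\underline\ell_y)\le\gamma$. Every term of this sum is nonnegative, so each is at most $\gamma$. ∎

Now suppose $\ell$ is not block-exponential. By Prop. C.1, there are lists $L_m=(q^{m,c})_c$, whose common total $\pi$ is a probability vector, and a predictor $f$ such that
$$\sum_yv_y<\sum_y\max_mg_y(L_m),\qquad v_y:=\max_m\sum_cq^{m,c}_y\,\ell_y(f(m,c)).$$
Note that $v_y\ge\pi_y\underline\ell_y$. Normalize each $f(m,c)$ to a probability vector, and choose $\gamma>0$ with
$$\sum_yv_y+2k\gamma<\sum_y\max_mg_y(L_m).\tag{5}$$

**Construction.** Choose $\eta>0$ so that, for all $m$ and $y$,
$$2\eta\,|L_m|<\pi_y,\qquad 2\eta\sum_c\ell_y(f(m,c))\le\gamma,$$
where $|L_m|$ is the length of $L_m$. Then choose $n\ge2$ so large that all the vectors
$$w^{m,c}:=\frac{n\eta f(m,c)-q^{m,c}}{n-1}$$
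are strictly positive. Their coordinates are at most $2\eta$. So $\rho^m:=\pi-\sum_cw^{m,c}$ satisfies $0<\rho^m\le\pi$ coordinatewise.

Let $F_m$ be the list given by Lemma D.1 for $\rho^m$ and $\gamma$. Let $L_m'$ consist of $(w^{m,c})_c$ followed by $F_m$. Its total is $\pi$.

Define a model on $G_4$ as follows. Let $Y\sim\pi$, and let $Z$ be uniform on $[n]$. The mutable variable takes values $(m,z')$. The factor of $C$ is given by the list $L_m$ when $z'=Z$, and by $L_m'$ otherwise. This model satisfies Asm. 3.2. An environment chooses the law of $(m,z')$ separately for each pair $(y,z)$.

**Risk of the whole stable set.** The environment can always choose $z'=Z$, together with the worst $m$ for each label. In that case $f_S$ forecasts $q^{m,c}$. Hence
$$\mathcal R(f_S)\ge\sum_y\max_mg_y(L_m).$$

**Risk of the subset $\{C\}$.** At an outcome $c\le|L_m|$, summing over $Z$ gives
$$f_{\{C\}}=\tfrac1nq^{m,c}+\tfrac{n-1}nw^{m,c}=\eta f(m,c).$$
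At a later outcome, $f_{\{C\}}$ is proportional to the corresponding entry of $F_m$.

Fix $(y,z,m,z')$, and consider $\pi_y$ times the conditional expected loss of $f_{\{C\}}$. If $z'=z$, this quantity is at most $v_y$. If $z'\ne z$, it equals
$$\sum_cw^{m,c}_y\ell_y(f(m,c))+g_y(F_m)\le\gamma+\pi_y\underline\ell_y+\gamma\le v_y+2\gamma.$$
Thus $\mathcal R(f_{\{C\}})\le\sum_yv_y+2k\gamma$. By (5), $\mathcal R(f_{\{C\}})<\mathcal R(f_S)$, so $S$ is not the best subset on $G_4$. ∎

### D.2. Proof of Thm. 5.3: Labelwise concavity

**Part 1.** By assumption, $K_e$ does not depend on $x_{S\setminus A}$. Set $g_y(0):=0$. Superadditivity of $g_y$ gives
$$R_e(f_S)=\sum_{y,x_A,x_M}K_e\sum_{x_{S\setminus A}}g_y(Q(\cdot,x))\le\sum_{y,x_A,x_M}K_e\;g_y\Big(\sum_{x_{S\setminus A}}Q(\cdot,x)\Big)=R_e(f_A).$$

**Part 2.** If $Y\not\to\mathbf W$, apply Thm. 4.5. Otherwise, Lemmas B.1 and B.3 give a model on $G$ with $\mathcal R(f_\emptyset)<\mathcal R(f_S)$.

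**Part 3.** For the log loss, $g_y(q)=-q_y\log(q_y/\sum_jq_j)$. This is concave because $(u,v)\mapsto u\log(u/v)$ is jointly convex. For the loss (1), $g_y=b_yq_y+\lambda_Ba_y\Gamma_B$ is concave because weighted geometric means are concave.

Now let $\ell$ be bounded and labelwise concave. Fix $y$ and $q_{-y}$, and write $t=q_y$. Put
$$u(t):=\ell_y(q),\qquad\psi(t):=\sum_{j\ne y}g_j(q)=H(q)-tu(t).$$
The function $\psi$ is concave and nonnegative on $(0,\infty)$, so it is nondecreasing. By Lemma B.2, $u$ is locally Lipschitz and $\psi'(t)=-tu'(t)$ almost everywhere.

If $\psi$ were not constant, concavity would give $\psi'\ge\gamma>0$ almost everywhere on some interval $(0,t_0)$. Then $u(t)\ge\gamma\log(t_0/t)$ on that interval, contradicting boundedness. So $\psi$ is constant, and hence so is $u$.

Thus $H$ is affine in each coordinate separately, which makes it a polynomial. Being homogeneous of degree one, it is linear. Therefore $\ell=\nabla H$ is constant. ∎
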